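# A Time–Sample Trade-off in Variable Selection for Clustering with Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variable selection when at most $s$ of $Q$ variables follow a mixture of at most $K$ Gaussian distributions and the others are a Gaussian linear regression on them. The proportions are bounded below and the variance matrices are well conditioned. Discarding a clustering variable costs at least $\Delta$ in expected loglikelihood, and no separation of the clusters is assumed. For fixed $K$ and each $r$, we give a stepwise algorithm running in time $Q^r\,\mathrm{poly}(s,n)$ on $n$ observations. With a common variance matrix, it finds the clustering variables from $\mathrm{poly}(s)\,\Delta^{-\max(1,2\beta)}\ln Q$ observations, where $\beta=(K\,r!)^{1/r}/r$ is of order $K^{1/r}$. Conversely, suppose that $\beta\ge12$ and that $\Delta$ and the bound on the proportions are small. Then a statistical query algorithm with the accuracy of $\Delta^{-\beta/12}$ observations needs order $Q^{r+1}$ queries. With free variance matrices, the corresponding exponent is of order $K$ for each fixed $r\ge2$, and it reaches its optimal value 1 for $r\ge4.5\ln(2K)$.

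**Key-words:** Variable selection, Model-based clustering, Stepwise search, Cumulants, Statistical queries

## 1 Introduction

When individuals are described by many variables, a cluster structure is often carried by a few of them. The others need not be independent noise, since they may inherit the structure through correlation. Raftery and Dean (2006) and Maugis, Celeux and Martin-Magniette (2007) model this situation by a Gaussian mixture on a set $S$ of variables and a linear regression for the rest.

Maugis *et al.* prove that the exhaustive maximizer of BIC is consistent in fixed dimension, when the number of clusters and the form of the mixture are known. In practice they use a stepwise search. They run it backward because a forward search may miss interactions between variables. When the number $Q$ of variables exceeds the sample size, however, the full model cannot be fitted, and interactions must be found by examining small groups of variables. Groups of size $r$ cost $Q^r$ operations. The question is how much data is lost by stopping at a given $r$, and whether another method could avoid this loss.

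Existing guarantees are of three types. The first concerns optimizers of nonconvex criteria. Maugis and Michel (2011) give an oracle inequality for a penalized likelihood. Ho *et al.* (2025) analyse a version of the lasso ranking of Celeux *et al.* (2019) under regularity conditions. Pham *et al.* (2026) treat sparse means with a known variance matrix. The second type concerns two clusters. Verzelen and Arias-Castro (2017) obtain minimax results. Azizyan *et al.* (2015) give a polynomial-time method for two equally likely clusters with a common variance matrix, and leave open more clusters, unequal proportions, unequal variance matrices and lower bounds. The third type concerns computational barriers in the dependence on sparsity (Berthet and Rigollet 2013, Löffler *et al.* 2022).

In this paper we determine the order of the exponent $\gamma$ in the sample size $\Delta^{-\gamma}\ln Q$ that can be reached in time $Q^r$, in the cases tabulated below. Here $\Delta$ is the loglikelihood contribution of the weakest clustering variable. The mixture has at most $K$ components, with bounded proportions and eigenvalues. Factors polynomial in $s$, and in $n$ for the running time, are disregarded. Put

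$$\beta=\beta(K,r)=\frac{(K\,r!)^{1/r}}{r},\qquad\text{so that}\qquad \frac{K^{1/r}}{e}\le\beta\le K^{1/r}.$$

| Variance matrices | Exponent attained | Exponent that is insufficient |
|---|---|---|
| common, $r\ge1$ | $\max(1,2\beta)$ | $\beta/12$, if $\beta\ge12$ |
| free, $r\ge2$ | $2K$ | $K/\{(r+1)2^{r+1}\}$, if $K\ge(r+2)2^{r+1}$ |
| free, $r\ge4.5\ln(2K)$ | $1$ | anything below 1 |

The first two lower bounds concern statistical query algorithms and require a small enough bound on the proportions. The last holds for every method. Thus, with a common variance matrix, linear, quadratic and cubic time give exponents of order $K$, $K^{1/2}$ and $K^{1/3}$. With free variance matrices, no fixed power of $Q$ improves on the order $K$.

Section 2 sets out the model and Section 3 the criterion. Section 4 describes the procedure, whose consistency is proved in Section 5. Section 6 contains the lower bounds and Section 7 a discussion. Two appendices collect the analytic tools.

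## 2 Gaussian mixtures and the role of the variables

We observe $n$ independent copies of $Y\in\mathbb R^Q$, with law $P=\sum_kp_k\mathcal N(\mu_k,\Sigma_k)$, unobserved label $Z$ and total variance matrix $\Sigma$. For a set $T$ of variables, $P_T$ is the law of $Y_T$, and

$$I(T)=\mathrm{KL}\big[P_T,\ \mathcal N(\mathbb EY_T,\Sigma_{TT})\big].$$

Let $R_j$, $j\notin T$, be the residuals of the population least squares regression on $Y_T$. Let $P^T$ be the law obtained by replacing these residuals with a centred Gaussian vector of the same variance, independent of $Y_T$. It is a Gaussian mixture with the same proportions, mean and variance as $P$. Factorizing its density gives

$$\mathrm{KL}\big[P_{T'},(P^T)_{T'}\big]=I(T')-I(T),\qquad T\subseteq T'. \tag{1}$$

So the best expected loglikelihood of a model with clustering variables $T$ is $I(T)$ plus a constant. The difference $I(S)-I(S\setminus i)$ is the population counterpart of $\mathrm{BIC}_{\rm diff}/2n$ in the exclusion step of Maugis *et al.*

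Let $K\ge2$ and $a,\Delta\in(0,1]$. We use three assumptions.

**(H1)** $P$ has at most $K$ components, and $P=P^S$ for a set $S$ with $1\le|S|\le s$.

**(H2)** $p_k\ge a$ and $\Sigma_k\succeq aI$ for all $k$. Moreover $\Sigma\preceq I$ and $|\mathbb EY_j|\le1$ for all $j$.

**(H3)** $I(S)-I(S\setminus i)\ge\Delta$ for all $i\in S$.

Apart from the bound on the proportions, (H2) follows after rescaling from the compactness assumption of Maugis *et al.*, taken with constants independent of $Q$. The laws satisfying (H1)–(H3) form the class $\mathcal P_{\rm free}$. Those in which all the $\Sigma_k$ are equal form $\mathcal P_{\rm com}$.

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $K$ and $a$. If $X$ is a centred linear form in $Y$ of variance at most 1, then

$$|\mathbb E[X|Z]|\le a^{-1/2},\qquad \mathrm{Var}(X|Z)\le a^{-1}. \tag{2}$$

The same bounds hold under every $P^T$. In particular, moments and cumulants of such forms of any fixed order are bounded.

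## 3 A cumulant criterion

As in projection pursuit (Jones and Sibson 1987), we replace $I(T)$ by a sum of squared cumulants. Put $M=4K-2$. Let $\Phi(T)$ be the sum of the squared entries of the cumulant tensors of orders $3,\dots,M$ of $\Sigma_{TT}^{-1/2}Y_T$. The gain of a set $A$ disjoint from $T$ is

$$G(A|T)=\{\Phi(T\cup A)-\Phi(T)\}^{1/2}.$$

This has a geometric description. Let $H$ be the space of centred linear forms in $Y$, with the covariance inner product, and let $H_T$ be the subspace of forms in $Y_T$. Define $\kappa\in\bigoplus_{\ell=3}^MH^{\otimes\ell}$ by

$$\langle\kappa,X_1\otimes\dots\otimes X_\ell\rangle=\mathrm{cum}(X_1,\dots,X_\ell).$$

Let $\Pi_T$ project every tensor factor orthogonally on $H_T$. Then $\Phi(T)=\|\Pi_T\kappa\|^2$, and $\Pi_T\kappa$ represents the cumulants of $P^T$. In particular $\kappa=\Pi_S\kappa$. Setting

$$E(T)=\|\kappa-\Pi_T\kappa\|^2,$$

we have $G(A|T)^2=E(T)-E(T\cup A)$.

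A *$T$-cumulant* is a cumulant of order $3,\dots,M$ whose arguments are residuals $R_j$ or elements of the unit ball of $H_T$, with at least one residual. Let $\eta(T)$ be the largest absolute value of a $T$-cumulant. If the residuals in a $T$-cumulant have their indices in $A$, then

$$|\mathrm{cum}(X_1,\dots,X_\ell)|\le G(A|T). \tag{3}$$

Indeed $X_1\otimes\dots\otimes X_\ell$ has norm at most 1, is fixed by $\Pi_{T\cup A}$ and is annihilated by $\Pi_T$.

## 4 The variable selection procedure

### 4.1 The estimates

Fix an error level $\xi\in(0,1/2]$, and put

$$B=\lceil8\ln\{(Q+1)^M/\xi\}\rceil,\qquad\varepsilon=\sqrt{B/n}.$$

Split the sample into $B$ blocks of size $\lfloor n/B\rfloor$. Whenever a moment of order at most $M$ is needed, estimate it by the median of its block averages. By the Chebyshev and Hoeffding inequalities and a union bound, with probability at least $1-\xi$,

$$\text{all moments of order at most }M\text{ are estimated within }C\varepsilon. \tag{4}$$

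Gains and cumulants of residuals are functions of these moments, and are estimated by substitution. The threshold is $\tau_T=\lambda(1+|T|)^{2K}\varepsilon$, with $\lambda$ given by the following lemma.

**Lemma 1.** *There is $\lambda=\lambda(K,a)\ge1$ with the following property. On the event (4), if $\tau_T\le1$, all gains $G(A|T)$ with $|A|\le M$, and all cumulants of orders $3,\dots,M$ of the residuals on $T$, are estimated within $\tau_T/4$.*

*Proof.* Put $d=|T|+M$. The variance matrix of $Y_{T\cup A}$ is estimated within $Cd\varepsilon$ in operator norm. This is at most $a/2$ when $\lambda$ is large.

Consider the linear maps that form $R_A$ and that standardize $Y_T$ and $R_A$. Inversion and inverse square root are Lipschitz on matrices with spectrum in $[a/2,2]$. These maps therefore have norm at most $C$ and are estimated within $Cd\varepsilon$.

The cumulant tensors of $Y_{T\cup A}$ have Euclidean norm at most $Cd^{M/2}$, and are estimated within $Cd^{M/2}\varepsilon$. After transformation, the error is at most $Cd^{M/2+1}\varepsilon=Cd^{2K}\varepsilon$. Finally, $G(A|T)$ is the Euclidean norm of those standardized entries that have an index in $A$. □

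### 4.2 The stepwise algorithm

The integer $r\ge1$ sets the computational budget.

**Initialisation.** $T=\emptyset$.

**Screening step.** Estimate every cumulant of order $3,\dots,M$ whose arguments are all residuals on $T$, with at most $r$ distinct indices. Whenever an estimate exceeds $\tau_T$ in absolute value, put its indices on a shortlist $L$. The shortlist is rebuilt at each pass.

**Inclusion step.** Call $A\subseteq T^c$ *admissible* if $|A|\le M$ and $|A\setminus L|\le r$. Find an admissible $\hat A$ maximizing $\hat G(A|T)$.

- If $\hat G(\hat A|T)>\tau_T$, replace $T$ by $T\cup\hat A$ and return to the screening step.
- Otherwise proceed to the exclusion step.

**Exclusion step.** Return $\hat S=\{i\in T:\hat G(\{i\}\,|\,T\setminus i)>\tau_T\}$.

No mixture is fitted. The procedure uses neither $s$, nor $\Delta$, nor the true number of clusters.

## 5 Consistency of the procedure

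We consider three settings, each with its exponent $\gamma$.

- **(i)** $P\in\mathcal P_{\rm com}$, $r\ge1$ and $\gamma=\max\{1,2\beta(K,r)\}$.
- **(ii)** $P\in\mathcal P_{\rm free}$, $r\ge2$ and $\gamma=2K$.
- **(iii)** $P\in\mathcal P_{\rm free}$, $r\ge4.5\ln(2K)$ and $\gamma=1$.

**Theorem 1.** *In each of these settings, suppose that*

$$n\ge C\,s^{32K^2}\,\Delta^{-\gamma}\ln(Q/\xi).$$

*Then, with probability at least $1-\xi$, the procedure returns $\hat S=S$ after at most $Cs^{32K^2}n^{4K}Q^r$ arithmetic operations.*

*Proof.* We work on the event (4), and use Propositions 1 and 2 below. Proposition 1 provides a number $w(T)$, depending only on $S\cap T$, such that for $S\not\subseteq T$,

$$E(T)\le w(T)^2,\qquad\eta(T)^2\ge c\,s^{-M}w(T)^2\ge c'\,s^{-8K}\Delta. \tag{5}$$

Let $t_*=C_1s^{M+1}$, with $C_1$ chosen below. For $|T|\le t_*$ we have $\tau_T\le Cs^{8K^2}\varepsilon$. Since $1\le\gamma\le2K$, the condition on $n$ gives

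$$\tau_T\le\tau_T^{1/\gamma}\le c_2\,s^{-4K}\Delta^{1/2}, \tag{6}$$

where $c_2$ can be made as small as we wish.

*One step.* Suppose that $|T|\le t_*$ and $S\not\subseteq T$. By Lemma 1, every screened cumulant whose indices are outside $L$ has absolute value at most $2\tau_T$. Let $G^*$ be the largest admissible gain. Proposition 2 gives

$$\eta(T)\le C(G^*+\tau_T^{1/\gamma}).$$

By (5) and (6), $G^*\ge c\,\eta(T)\ge2\tau_T$. Hence an inclusion takes place, and $G(\hat A|T)\ge G^*-\tau_T/2\ge G^*/2$. The step lowers $E$ by at least $c_1s^{-M}w(T)^2$, where $c_1$ does not depend on $C_1$.

*Number of steps.* Since $E\le w^2$, at most $s^M/c_1$ steps can start from the same value of $S\cap T$. This set can grow at most $s$ times, and each step adds at most $M$ variables. Take $C_1=M/c_1$. By induction the algorithm reaches a set $T\supseteq S$ with $|T|\le t_*$. All gains then vanish, so the inclusions stop.

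*Exclusion.* For $i\in T\setminus S$ we have $G(\{i\}|T\setminus i)=0$. For $i\in S$, Proposition 1 gives

$$G(\{i\}|T\setminus i)^2=E(T\setminus i)\ge c\,s^{-4K}\Delta.$$

By (6) and Lemma 1, $\hat S=S$.

*Running time.* The Gram matrix of the residuals is bounded by $I$. The sum of the squares of all their cumulants of orders $3,\dots,M$ is therefore at most $\|\kappa\|^2=\Phi(S)\le Cs^M$. Every shortlisted index occurs in a cumulant of size at least $\tau_T/2$, so $|L|\le Cs^Mn$.

Each pass thus examines at most $C(s^Mn)^MQ^r$ sets, at a cost of at most $Cnt_*^{M+1}$ each. There are at most $t_*+1$ passes, and $M^2+(M+1)(M+2)\le32K^2$. □

The first proposition shows that a missing clustering variable leaves a large cumulant. Its use of a sparse expansion follows the analysis of forward regression (see Das and Kempe 2011).

**Proposition 1.** *Under (H1)–(H3), there is a number $w(T)$, depending only on $S\cap T$, such that*

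$$a^Mw(T)^2\le E(T)\le w(T)^2,\qquad \eta(T)^2\ge c\,s^{-M}E(T).$$

*If $S\not\subseteq T$, then $E(T)\ge c\,s^{-(M+1)}\Delta$.*

*Proof.* Centre $Y$. For a tuple $\mathbf j=(j_1,\dots,j_\ell)$ with $3\le\ell\le M$, put $e_{\mathbf j}=Y_{j_1}\otimes\dots\otimes Y_{j_\ell}$. The Gram matrix of these tensors has its spectrum in $[a^M,1]$.

Write $\kappa=\sum\theta_{\mathbf j}e_{\mathbf j}$, where the sum runs over the at most $Ms^M$ tuples in $S$. Let $\kappa'$ be the part of this sum over tuples not contained in $T$. Let $w(T)$ be the Euclidean norm of its coefficients.

We have $\kappa-\Pi_T\kappa=\kappa'-\Pi_T\kappa'$, so $E\le\|\kappa'\|^2\le w^2$. Subtracting $\Pi_T\kappa'$ changes only coefficients of tuples contained in $T$, so $E\ge a^Mw^2$.

Splitting each $Y_j$ into its fitted value and its residual expresses $\langle\kappa-\Pi_T\kappa,e_{\mathbf j}\rangle$ as a sum of at most $2^M$ $T$-cumulants. Thus

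$$E=\langle\kappa-\Pi_T\kappa,\kappa'\rangle\le2^M\eta\,(Ms^M)^{1/2}w\le Cs^{M/2}\eta\sqrt E,$$

which is the bound on $\eta$.

Now let $i\in S\setminus T$, and compare $P_S$ with $(P^{S\setminus i})_S$. Restrict all matrices to $S$, and let $J$ map $Y_S$ to its fitted value on $Y_{S\setminus i}$. The components of the second law have variance

$$J\Sigma_kJ'+(\Sigma-J\Sigma J')\succeq a\Sigma\succeq a^2I.$$

The two laws share their first two moments. Their cumulants of orders $3,\dots,M$ differ by at most $E(S\setminus i)^{1/2}$. Their moments up to order $M$ therefore differ by at most $CE(S\setminus i)^{1/2}$. By (1), (2) and Proposition 3 in Appendix B,

$$\Delta\le Cs^{M+1}E(S\setminus i).$$

Finally $E(S\setminus i)\le w(S\setminus i)^2\le w(T)^2\le a^{-M}E(T)$. □

The second proposition is the source of the trade-off. An interaction among many variables is either visible in an admissible set or controlled by a power of the screening threshold.

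**Proposition 2.** *Consider one of the settings (i)–(iii). Let $L\subseteq T^c$ and $0<\tau\le1$. Suppose that every cumulant of order $3,\dots,M$ formed from at most $r$ distinct residuals with indices outside $L$ is bounded by $2\tau$. Then the largest admissible gain $G^*$ satisfies*

$$\eta(T)\le C\,(G^*+\tau^{1/\gamma}).$$

*Proof.* Call $R_j$ *unlisted* if $j\notin L$. By (3), a $T$-cumulant with at most $r$ distinct unlisted residuals is bounded by $G^*$. Fix a $T$-cumulant $\chi$ with $m>r$ distinct unlisted residuals. In particular $r<M$.

Write $\bar X=\mathbb E[X|Z]$. Since $p_k\ge a$, a cumulant of $2,\dots,M$ functions of $Z$ is bounded by $C$ times the product of their standard deviations.

**Case (i).** Here $Y-\bar Y$ is Gaussian and independent of $Z$. Cumulants of order at least 3 are thus unchanged when each argument $X$ is replaced by $\bar X$.

Relabel the unlisted residuals of $\chi$ as $R_1,\dots,R_m$, choosing each $\bar R_l$ as far as possible from the span of its predecessors. Let $W_l$ be its component orthogonal to that span, and put $\sigma_l=\|W_l\|_2$. Then $1\ge\sigma_1\ge\dots\ge\sigma_m$, and

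$$\bar R_j=W_j+\sum_{l<j}b_{jl}W_l,\qquad|b_{jl}|\le1.$$

Conversely, $W_l$ is a combination of $\bar R_1,\dots,\bar R_l$ with coefficients bounded by $2^M$.

Expand the unlisted arguments of $\chi$ in the $W_l$. Consider a resulting term containing $W_{l_1},\dots,W_{l_t}$, with $l_1\ge\dots\ge l_t$ and $t>r$.

Suppose first that $l_{u+1}\le r-u$ for some $0\le u<r$. Expand this term back in the $\bar R_j$. The first $u$ factors contribute at most $u$ distinct indices, and all the others use indices in $\{1,\dots,r-u\}$. The term is therefore bounded by $CG^*$.

Otherwise $l_{u+1}>r-u$ for all $u<r$, and the term is bounded by $C\sigma_1\cdots\sigma_r$. Hence

$$|\chi|\le C(G^*+v),\qquad v=\sigma_1\cdots\sigma_r. \tag{7}$$

It remains to prove that

$$v^{2\beta}\le C\tau. \tag{8}$$

We use an anisotropic and quantitative form of the classical count of nodes in a cubature formula (Stroud 1960). Assume $v>0$, and put $x_l=-\ln\sigma_l\ge0$. Consider

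$$\Lambda_0=\Big\{\alpha\in\mathbb N^r:\ \sum_l\alpha_lx_l\le\beta\sum_lx_l\Big\}=\{\alpha:\sigma^\alpha\ge v^\beta\}.$$

This set is infinite if some $x_l$ vanishes. Otherwise, the unit cubes based at its points cover a simplex slightly larger than the one defining it. The arithmetic–geometric mean inequality then gives

$$|\Lambda_0|>\frac{(\beta\sum_lx_l)^r}{r!\,\prod_lx_l}\ge\frac{(\beta r)^r}{r!}=K.$$

Let $\Lambda$ consist of $K+1$ elements of $\Lambda_0$ of smallest degree. As $\Lambda_0$ is closed under lowering coordinates, their degrees are at most $K$.

The vector $V=(W_l/\sigma_l)_{l\le r}$ is centred and has identity variance. Take $\alpha,\alpha'\in\Lambda$ and a multi-index $\nu\le\alpha+\alpha'$ with $|\nu|\ge3$. Then $|\nu|\le2K\le M$, so the cumulant of $V$ with index $\nu$ is bounded by

$$C\tau\sigma^{-\nu}\le C\tau v^{-2\beta}.$$

If $\tau v^{-2\beta}$ were small enough, the matrix $(\mathbb EV^{\alpha+\alpha'})_{\alpha,\alpha'\in\Lambda}$ would be close to its standard Gaussian counterpart. That counterpart is positive definite, and there are finitely many possible $\Lambda$, so the matrix would have rank $K+1$. But $V$ takes at most $K$ values. This proves (8), and (7) concludes the case.

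**Case (ii).** Let $X$ be an unlisted residual or a sum of two, and put

$$\rho=\max_k\max\big\{|\mathbb E[X|Z=k]|,\ |\mathrm{Var}(X|Z=k)-\mathrm{Var}X|^{1/2}\big\}\le C.$$

We claim that $\rho^{2K}\le C\tau$. If $\rho>0$, consider

$$F(t)=e^{-t^2\mathrm{Var}X/2\rho^2}\,\mathbb Ee^{tX/\rho}-1.$$

In the terminology of Appendix A, this is a $(K+1)$-sum of radius 1, and its exponents have diameter at least 1. They can be split into two groups at distance at least $1/(K+1)$. The group not containing the term $-1$ has total coefficient at least $a$.

Lemma 3 therefore gives $\|F\|_{2K}\ge c$. Hence some cumulant of $X$ of order $3\le\ell\le2K$ has absolute value at least $c\rho^\ell\ge c'\rho^{2K}$. These cumulants are bounded by $C\tau$, which proves the claim.

Put $\zeta=\tau^{1/2K}$ and $v(X,X')=\mathrm{Cov}(X,X'|Z)$. By the claim and polarization, $\bar R_j$ and $v(R_i,R_j)$ have standard deviations at most $C\zeta$ for unlisted residuals.

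We now use the law of total cumulance (Brillinger 1969). Since $Y$ is Gaussian given $Z$, it expresses $\chi$ as a sum over partitions of its arguments into singletons and pairs. Each summand is the joint cumulant of the corresponding variables $\bar X$ and $v(X,X')$.

A partition containing an unlisted singleton, or a pair of unlisted residuals, contributes at most $C\zeta$. Any other partition contains two pairs $(X,R_j)$ in which only $R_j$ is an unlisted residual. It contributes at most $C\max\mathrm{Var}\,v(X,R_j)$, the maximum being over such pairs. The same expansion gives

$$\big|\mathrm{cum}(X,X,R_j,R_j)-2\,\mathrm{Var}\,v(X,R_j)\big|\le C\zeta.$$

The cumulant on the left is bounded by $G^*$. Hence $|\chi|\le C(G^*+\zeta)$.

**Case (iii).** Consider the vector of the arguments of $\chi$. Let $F$ be the difference between its moment generating functions under $P$ and under $P^T$. By (2), $F$ is a $2K$-sum of bounded radius.

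Up to order $M$, the only cumulants that differ between the two laws are $T$-cumulants, and these vanish under $P^T$. Those involving at most $r$ coordinates are bounded by $G^*$. Since $(5/4)^r\ge2K$, we obtain $[F]\le CG^*$ in the notation of Appendix A. Lemma 3 gives $\|F\|_M\le CG^*$. Converting moments back to cumulants yields $|\chi|\le CG^*$. □

## 6 Lower bounds

A statistical query algorithm (Kearns 1998) adaptively submits functions $f:\mathbb R^Q\to[-1,1]$. For each it receives a number within a given tolerance of $\mathbb E_Pf$, and it must work for all such answers. Tolerance $n^{-1/2}$ represents the accuracy of $n$ observations.

**Theorem 2.** *Fix $K$ and $r$, and consider either of the following cases.*

- *The class is $\mathcal P_{\rm com}$, $\beta(K,r)\ge12$, and $\gamma'=\beta(K,r)/12$.*
- *The class is $\mathcal P_{\rm free}$, $r\ge2$, $K\ge(r+2)2^{r+1}$, and $\gamma'=K/\{(r+1)2^{r+1}\}$.*

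*Let $a$ and $\Delta$ be small enough in terms of $K$ and $r$. Let $s\ge r+1$, $Q\ge r+2$ and $n\le\Delta^{-\gamma'}$. An algorithm with tolerance $n^{-1/2}$ that finds $S$ with probability at least $2/3$ throughout the class needs at least $\frac1{12n}\binom Q{r+1}$ queries.*

The proof of Theorem 1 uses the data only through the accuracy of the moment estimates. Querying truncated monomials gives accuracy $C(\ln n)^{M/2}/\sqrt n$. For fixed $K$, $a$, $s$ and $\Delta$, the procedure is thus a statistical query algorithm with $O(Q^r)$ queries. When $\beta\ge12$, the two theorems determine the best exponent for $\mathcal P_{\rm com}$ in this model within a factor 24, uniformly in $K$ and $r$.

*Proof.* In this section constants depend on $K$ and $r$. Put $h=r+1$. Write $\phi$ for the standard Gaussian density and $\mathrm{He}_\alpha$ for the Hermite polynomials.

The two examples below give mixtures $P_\delta$ on $\mathbb R^h$ with at most $K$ components. Their proportions do not depend on $\delta$, and their component variances lie between $I/2$ and $I$ for small $\delta$. They satisfy $\mathbb E\,\mathrm{He}_\alpha=\delta^{|\alpha|}c_\alpha$, where, for some integers $d_0\le D$:

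1. $c_\alpha=0$ if $0<|\alpha|\le2$, or if $0<|\alpha|\le D$ and $\alpha$ has a zero coordinate;
2. $c_\alpha\ne0$ for some $\alpha$ of degree $d_0$;
3. $(D+1)/d_0>\gamma'$.

In $L^2(\phi)$, write $p_\delta/\phi=1+g+g'$. Here $g$ collects the Hermite terms involving all $h$ coordinates, and $g'$ the other nonconstant terms. For small $\delta$ we have $\|g\|\le1$ and $\|g'\|\le C\delta^{D+1}$.

Place $P_\delta$ on a set $S$ of size $h$, and let the other variables be independent standard Gaussians. The resulting law has mean 0 and variance $I$. Bounding KL by $\chi^2$ gives $I(S\setminus i)\le\|g'\|^2$. The Cauchy–Schwarz inequality, through the Hellinger distance, gives

$$(\mathbb E_{P_\delta}f-\mathbb E_\phi f)^2\le2(\mathbb E_{P_\delta}f^2+\mathbb E_\phi f^2)\,I(S).$$

Taking for $f$ the Hermite polynomial of property 2 shows that $I(S)\ge c\delta^{2d_0}$. Thus (H1)–(H3) hold with $\Delta=c'\delta^{2d_0}$, and property 3 gives, for small $\Delta$,

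$$\|g'\|^2\le C\Delta^{(D+1)/d_0}\le\frac1{4n}. \tag{9}$$

We conclude by the orthogonality argument of Blum *et al.* (1994). The copies $g_S$ of $g$ are orthogonal for distinct $S$. By (9), $\mathbb E_\phi f$ is a valid answer to the query $f$ unless $|\langle f,g_S\rangle|>1/(2\sqrt n)$. By Bessel's inequality, this occurs for at most $4n$ sets $S$.

Give this answer whenever it is valid. For each value of its random seed, an algorithm making $N$ queries then has the same output for all but $4nN$ sets $S$. Its average success probability is at most $(4nN+1)/\binom Qh$. Since $\binom Qh\ge3$, the bound follows.

**First example: common variance.** Let $\psi(x)=\mathrm{sign}(|x|-x_0)$, where $x_0$ is the median of $|\mathcal N(0,1)|$. Consider the density

$$\pi(x)=\phi(x)\Big\{1+\tfrac12\,\psi(x_1)\prod_{j=2}^h\mathrm{sign}(x_j)\Big\}.$$

All its proper marginals are standard Gaussian. Put $D=\lfloor r\beta/3\rfloor-r\ge r+2$.

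By Richter (1957), the integrals of an $N$-dimensional space of integrable functions can be reproduced by a positive measure with at most $N$ atoms. Apply this to $\pi$ and to the following monomials: those of degree at most $D$ that omit a variable, $x_1x_2\cdots x_h$, and $x_1^2x_2\cdots x_h$. We obtain a random vector $U$ whose number of values is at most

$$(r+2)\binom{D+r}r\le\frac{3^r(D+r)^r}{r!}\le K.$$

Let $P_\delta$ be the law of $\delta U+\sqrt{1-\delta^2}\,W$, with $W$ an independent standard Gaussian vector. Then $c_\alpha=\mathbb E\,\mathrm{He}_\alpha(U)$.

Property 1 holds, including for $h=2$ because $\psi$ is even. Property 2 holds with $\alpha=(2,1,\dots,1)$ and $d_0=r+2$. Finally $(D+1)/(r+2)>(\beta/3-1)/3\ge\beta/12$.

**Second example: free variances.** We combine several of the moment-matching mixtures of Diakonikolas *et al.* (2017). Put $q=\lfloor K/2^h\rfloor>h$. Let $(x_i,\omega_i)_{i\le q}$ be the Gauss–Hermite quadrature, which is exact up to degree $2q-1$. Put $b=1/(2\max_i|\mathrm{He}_h(x_i)|)$.

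For $u\in\{\pm1\}^h$ and $i\le q$, take the component $\mathcal N(\delta x_iu,\ I-\delta^2uu')$ with proportion

$$p_{u,i}=2^{-h}\omega_i\{1+b\,u_1\cdots u_h\,\mathrm{He}_h(x_i)\}.$$

The Hermite generating function gives

$$c_\alpha=\sum_{u,i}p_{u,i}\,u^\alpha\,\mathrm{He}_{|\alpha|}(x_i).$$

If $\alpha_j=0$, summing over $u_j$ removes the term in $b$. Since $h\ge3$, property 1 holds with $D=2q-1$. For $\alpha=(1,\dots,1)$ we get $c_\alpha=b\,h!$, so we may take $d_0=h$. Finally $2q/h>K/(h2^h)$. □

In both examples, $I(T)\le\Delta^{\gamma'}$ for every $T$ not containing $S$, whereas $I(S)\ge\Delta$. These are interactions of the kind that Maugis *et al.* were concerned about.

The next theorem applies to arbitrary algorithms. In the *$r$-sparse noisy parity problem*, one observes uniform vectors of signs. Each is labelled by the product of $r$ fixed unknown coordinates, and each label is flipped with probability $1/4$. The task is to find these coordinates. The known algorithms take time $Q^{\Omega(r)}$ (see Valiant 2015). Parities are also a source of hardness for discrete mixtures (see Chen and Moitra 2019).

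**Theorem 3.** *Let $a$ and $\Delta$ be small enough in terms of $K$ and $r$. Suppose that a method finds $S$ from $n$ observations with probability at least $3/4$ throughout $\mathcal P_{\rm com}$.*

1. *Then $n\Delta\ge\frac34\ln Q-\ln2$.*
2. *Suppose also that $s\ge r+1$, $\beta(K,r+1)\ge4$ and $n\le\Delta^{-\beta(K,r+1)/2}$. Then the method solves the $r$-sparse noisy parity problem on $Q-1$ coordinates from $n$ examples, with probability at least $2/3$. The reduction uses $O(nQ)$ operations and univariate random draws.*

*Proof.* For the first part, choose $u\le2^{-1/2}$ such that $\frac12\mathcal N(u,1-u^2)+\frac12\mathcal N(-u,1-u^2)$ is at divergence $\Delta$ from $\mathcal N(0,1)$. This is possible by continuity. Place this law on one of the $Q$ coordinates, let the others be independent standard Gaussians, and apply Fano's inequality.

For the second part, put $h=r+1$, $\beta=\beta(K,h)$ and $D=\lfloor h\beta\rfloor-h$. Then

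$$\binom{D+h}h\le K,\qquad D\ge h+1,\qquad\frac{D+1}{h+1}>\frac\beta2.$$

Repeat the first example, now matching all moments of $\pi$ up to degree $D$. The resulting law belongs to $\mathcal P_{\rm com}$ with $\Delta=c\delta^{2h+2}$.

Given a parity example, write $b_1$ for its label and $b_2,\dots,b_Q$ for its coordinates. Draw independent standard Gaussians $U'_j$, conditioned on $\psi(U_1')=b_1$ and on $\mathrm{sign}(U'_j)=b_j$ for $j\ge2$. Output $\delta U'+\sqrt{1-\delta^2}\,W$.

Let $S$ consist of the label and the parity coordinates. Then $U'_S$ has density $\pi$, and the other coordinates are independent standard Gaussians. The output density $\tilde p$ on $S$ satisfies $\tilde p\ge\phi/2$, and it has the same Hermite coefficients as $p_\delta$ up to degree $D$. Hence

$$n\,\mathrm{KL}[p_\delta,\tilde p]\le2n\int\frac{(p_\delta-\tilde p)^2}\phi\le Cn\delta^{2D+2}.$$

The right side tends to 0 with $\Delta$. By Pinsker's inequality, the two samples are within $1/12$ in total variation for small $\Delta$. □

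For instance, suppose that a method needs only $C(\ln Q/\Delta)^\gamma$ observations, for a fixed $\gamma\ge1$. Take $\Delta=1/\ln Q$ and $r+1=\lfloor\ln K/\ln(5e\gamma)\rfloor$. If sparse noisy parities require time $Q^{\Omega(r)}$, this method requires time $Q^{\Omega(\ln K)}$. The logarithmic budget in setting (iii) is then of the right order.

## 7 Discussion

The cost of ignoring interactions between variables appears in the exponent of the signal strength, and it depends on the form of the mixture. With a common variance matrix, imitating a Gaussian in $r$ directions up to a large degree $D$ takes order $D^r$ components. This is what produces the exponent $K^{1/r}$. With free variance matrices, different components can serve different directions, and order $D$ components suffice for fixed $r$.

The results have several limits. Some constants come from compactness, and the powers of $s$ and $n$ have not been optimized, so we make no claim about practical performance. The computational lower bounds are unconditional only for statistical queries. For free variance matrices, the order of the exponent remains open when $r$ grows with $K$ but stays below $4.5\ln(2K)$. Finally, we have only identified $S$. The choice of the number of clusters and of the explanatory variables within $S$ is left to a subsequent analysis.

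# Appendices

## A Sums of exponentials of quadratic forms

For $q(t)=u't+t'Vt/2$ with $V$ symmetric, put

$$|q|=\max\{\max_i|u_i|,\ \max_{i,j}|V_{ij}|^{1/2}\}.$$

Then $|q-q'|$ is a distance, an entrywise version of the one used by Nguyen *et al.* (2026). A set of at most $m$ points with diameter $\rho>0$ splits into two parts at distance at least $\rho/m$. Otherwise any two points would be joined by a chain of total length less than $\rho$.

An *$m$-sum of radius $\rho$* is a function $F=\sum_kc_ke^{q_k}$ with at most $m$ terms, real coefficients $c_k$, and $|q_k|\le\rho$. Write

$$F_\alpha=\partial^\alpha F(0),\qquad\|F\|_N=\max_{|\alpha|\le N}|F_\alpha|,\qquad F^I=\sum_{k\in I}c_ke^{q_k}.$$

Let $[F]$ be the maximum of $|F_\alpha|$ over those $\alpha$ with $|\alpha|\le2m-2$ and $(5/4)^{|\mathrm{supp}\,\alpha|}\le m$.

The first lemma uses Bautin's ideal method (see Françoise and Yomdin 1997).

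**Lemma 2.** *There are $N\ge2m-2$ and $C_0\ge1$, depending only on $m$, such that every $m$-sum of radius $\rho$ satisfies*

$$|F_\alpha|\le C_0^{|\alpha|+1}\sqrt{|\alpha|!}\;\rho^{|\alpha|}\max_{|\nu|\le N}\rho^{-|\nu|}|F_\nu|.$$

*Proof.* By scaling, assume $\rho=1$ and $|c_k|\le1$. Consider first one variable. The derivative $D_\ell=F^{(\ell)}(0)$ is a polynomial in the parameters $(c_k,u_k,V_k)$. Its degree is at most $\ell+1$, and the sum of its absolute coefficients is at most $m2^\ell\sqrt{\ell!}$.

The ideal generated by all the $D_\ell$ has a finite lexicographic Gröbner basis $(g_i)$. For some $N$, every $g_i$ is a polynomial combination of $D_0,\dots,D_N$.

Give each parameter a weight at least 1, extend the weights multiplicatively to monomials, and use the weighted $\ell^1$ norm on polynomials. The weights can be chosen so that the leading term of each $g_i$ has at least twice the norm of the rest of $g_i$. A division step that cancels a term of norm $x$ then lowers the norm of the dividend by at least $x/2$. It adds at most $Cx$ to the norm of a quotient.

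Hence $D_\ell=\sum_ih_ig_i$ with $\sum_i\|h_i\|\le C\|D_\ell\|\le C^{\ell+1}\sqrt{\ell!}$. Evaluating at parameters in the unit cube proves the univariate case.

In any dimension, apply this along each direction $e$ with $\|e\|_1\le1$. Polarization recovers the mixed derivatives of order $\ell$ at the cost of a factor $\ell^\ell/\ell!\le\exp(\ell)$. □

**Lemma 3.** *Let $F$ be an $m$-sum of radius $R$, in any dimension. Suppose that $|q_k-q_l|\ge\sigma>0$ whenever $k\in I$ and $l\notin I$. Then*

$$\|F^I\|_N\le C(m,R,\sigma)\,[F].$$

*In particular, $\|F\|_N\le C(m,R)\,[F]$.*

*Proof.* A derivative of order at most $N$ involves at most $N$ coordinates, and each separation is witnessed by at most two. Setting the other coordinates to zero, we may fix the dimension $d\le N+m^2$.

Suppose that the bound fails along a sequence $F_n$. Pass to a subsequence along which $I$ is fixed and the exponents converge. Group the terms according to their distinct limits $\bar q_j$, and call the partial sums $F_{n,j}$. The set $I$ is a union of groups. We can therefore normalize so that $\max_j\|F_{n,j}\|_N=1$ and $[F_n]\to0$.

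The sum $e^{-\bar q_j}F_{n,j}$ has radius tending to 0. By Lemma 2, its derivatives of order greater than $N$ tend to 0. Along a further subsequence, $F_n$ converges coefficientwise to

$$F_\infty=\sum_jh_je^{\bar q_j},$$

where the polynomials $h_j$ are not all zero. On a generic line one term dominates at infinity, so $F_\infty\ne0$. Let $t^\alpha$ be its lowest monomial in the graded lexicographic order. We show that $\alpha$ is one of the indices defining $[\,\cdot\,]$, which is a contradiction.

*Degree.* Choose a direction $e$ along which $F_\infty$ is not identically zero. Lemma 2 gives $|F_n(ze)|\le C\exp(C|z|^2)$ for complex $z$, and also pointwise convergence. For large $b$, $\exp(bx^2/2)F_n(xe)$ is the Laplace transform of a linear combination $f_n$ of at most $m$ Gaussian densities. By Fourier inversion and dominated convergence, $f_n\to f_\infty\neq0$ pointwise, where $f_\infty$ has Laplace transform $\exp(bx^2/2)F_\infty(xe)$.

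A nonzero combination of $m$ univariate Gaussian densities with distinct variances has at most $2m-2$ zeros (Kalai *et al.* 2010). A bound on the number of sign changes passes to pointwise limits, so it holds for $f_n$ and for $f_\infty$. Some nonzero polynomial of degree at most $2m-2$ therefore has the sign of $f_\infty$. Hence a moment of $f_\infty$ of order at most $2m-2$ is nonzero, and $|\alpha|\le2m-2$.

*Support.* We adapt the trailing monomial argument of Forbes (2015), which rests on the shifted partial derivatives of Kayal (2012). For $|\nu|+|\nu'|\le D$, the function $t^\nu\partial^{\nu'}e^q$ is $e^q$ times a polynomial of degree at most $D$. The functions $t^\nu\partial^{\nu'}F_n$ thus span a space of dimension at most $m\binom{D+d}d$. This rank bound passes to $F_\infty$.

Every $t^\omega$ with $\|\omega-\alpha\|_1\le D$ is the lowest monomial of one of the functions $t^\nu\partial^{\nu'}F_\infty$: take $\nu=(\omega-\alpha)_+$ and $\nu'=(\alpha-\omega)_+$. Consequently

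$$\#\{\omega\in\mathbb N^d:\|\omega-\alpha\|_1\le D\}\le m\,\#\{\omega\in\mathbb N^d:|\omega|\le D\}.$$

Multiplying by $2^{-D}$ and summing over $D$ gives $\prod_i(3-2^{-\alpha_i})\le m2^d$. Hence $(5/4)^{|\mathrm{supp}\,\alpha|}\le m$. □

## B From moments to the Kullback–Leibler divergence

For a known common variance matrix, a comparison of the following kind is due to Doss *et al.* (2023).

**Proposition 3.** *Let $P$ and $P'$ be mixtures of at most $K$ Gaussians on $\mathbb R^d$. Suppose that all proportions are at least $a$ and all component variances are at least $a^2I$. Suppose also that all entries of the component means and variances are bounded by $1/a$. If the moments of $P$ and $P'$ up to order $M=4K-2$ differ by at most $\epsilon$, then*

$$\mathrm{KL}[P,P']\le Cd^{M+1}\epsilon^2.$$

*Proof.* The difference $F$ of the moment generating functions is an $m$-sum of bounded radius, with $m=2K$ and $\|F\|_M\le\epsilon$. Put $\rho_*^2=a^2/(2C_0^2d)$. For a group $I$ of terms, put $\rho_I=\max(\mathrm{diam}\,I,\rho_*)$.

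We split the terms recursively while maintaining

$$\big|(e^{-q_k}F^I)_\alpha\big|\le C\rho_I^{|\alpha|-M}\epsilon\qquad(k\in I,\ |\alpha|\le M). \tag{10}$$

For the set of all terms, this follows from the Leibniz formula. If $\mathrm{diam}\,I>\rho_*$, split $I$ into two parts at distance at least $\rho_I/m$. Apply Lemma 3 to $(e^{-q_k}F^I)(t/\rho_I)$, which has radius 1. This gives (10) for each part at the scale $\rho_I$, and hence at its own smaller scale. There are fewer than $m$ splits, so the constant stays bounded. The final groups have diameter at most $\rho_*$.

Let $f_I$ be the signed sum of the densities in a final group, and let $\phi_k$ be one of these densities. The variances in the group differ by at most $d\rho_*^2\le a^2/2$ in operator norm, so $f_I/\phi_k\in L^2(\phi_k)$. Lemmas 2 and 3 extend (10) to all orders $\ell=|\alpha|$, with an extra factor $CC_0^\ell\sqrt{\ell!}$. Parseval's identity for Hermite polynomials then gives

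$$\int\frac{f_I^2}{\phi_k}\le\sum_{\ell\ge0}\frac{(d/a^2)^\ell}{\ell!}\max_{|\alpha|=\ell}\big|(e^{-q_k}F^I)_\alpha\big|^2\le C\rho_*^{-2M}\epsilon^2\le C'd^M\epsilon^2.$$

If every group contains a component of $P'$, choose that component as $\phi_k$. The density of $P'$ is at least $a\phi_k$, so $\mathrm{KL}\le\chi^2\le Cd^M\epsilon^2$.

Otherwise some group contains only components of $P$. Then (10) with $\alpha=0$ gives $a\le Cd^{M/2}\epsilon$. By convexity and the formula for the divergence between two Gaussians, $\mathrm{KL}[P,P']\le Cd$. Combining these two bounds gives $\mathrm{KL}[P,P']\le C'd^{M+1}\epsilon^2$. □

## References

[1] Azizyan, M., Singh, A. and Wasserman, L. (2015), Efficient sparse clustering of high-dimensional non-spherical Gaussian mixtures. *AISTATS*; arXiv:1406.2206.

[2] Berthet, Q. and Rigollet, P. (2013), Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

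[3] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994), Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

[4] Brillinger, D.R. (1969), The calculation of cumulants via conditioning. *Annals of the Institute of Statistical Mathematics*, **21**.

[5] Celeux, G., Maugis-Rabusseau, C. and Sedki, M. (2019), Variable selection in model-based clustering and discriminant analysis with a regularization approach. *Advances in Data Analysis and Classification*, **13**.

[6] Chen, S. and Moitra, A. (2019), Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*.

[7] Das, A. and Kempe, D. (2011), Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.

[8] Diakonikolas, I., Kane, D.M. and Stewart, A. (2017), Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

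[9] Doss, N., Wu, Y., Yang, P. and Zhou, H.H. (2023), Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, **51**.

[10] Forbes, M.A. (2015), Deterministic divisibility testing via shifted partial derivatives. *FOCS*.

[11] Françoise, J.-P. and Yomdin, Y. (1997), Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis*, **146**.

[12] Ho, B.H. *et al.* (2025), A unified framework for variable selection in model-based clustering with missing not at random. arXiv:2505.19093.

[13] Jones, M.C. and Sibson, R. (1987), What is projection pursuit? *Journal of the Royal Statistical Society, Series A*, **150**.

[14] Kalai, A.T., Moitra, A. and Valiant, G. (2010), Efficiently learning mixtures of two Gaussians. *STOC*.

[15] Kayal, N. (2012), An exponential lower bound for the sum of powers of bounded degree polynomials. *Electronic Colloquium on Computational Complexity*.

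[16] Kearns, M. (1998), Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, **45**.

[17] Löffler, M., Wein, A.S. and Bandeira, A.S. (2022), Computationally efficient sparse clustering. *Information and Inference*, **11**.

[18] Maugis, C., Celeux, G. and Martin-Magniette, M.-L. (2007), Variable selection for clustering with Gaussian mixture models. INRIA Research Report 6211.

[19] Maugis, C. and Michel, B. (2011), A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM: Probability and Statistics*, **15**.

[20] Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026), Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

[21] Pham, T., Rinaldo, A. and Ho, N. (2026), Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation. arXiv:2612.08610.

[22] Raftery, A.E. and Dean, N. (2006), Variable selection for model-based clustering. *Journal of the American Statistical Association*, **101**.

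[23] Richter, H. (1957), Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, **3**.

[24] Stroud, A.H. (1960), Quadrature methods for functions of more than one variable. *Annals of the New York Academy of Sciences*, **86**.

[25] Valiant, G. (2015), Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, **62**.

[26] Verzelen, N. and Arias-Castro, E. (2017), Detection and feature selection in sparse mixture models. *Annals of Statistics*, **45**.
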